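# Concentration of the Polyhedra of Random Posi-modular Systems

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $V$ be a set of $n$ elements, and let $F$ be a sum of independent random intersecting posi-modular functions on $V$ with values in $[0,1]$. We prove a Chernoff bound for the polyhedron $\{z\le 0\mid z(X)\le F(X)-k,\ \emptyset\ne X\ne V\}$. With high probability, and for all $k$ at once, it lies between the polyhedra obtained by replacing $F$ with $(1\pm\varepsilon)\mathbb EF\pm O(\varepsilon^{-1}\log n)$. The additive term has optimal order. This extends the minimum cut part of Karger's sampling theorem to hypergraphs of any rank and to all symmetric submodular summands with values in $[0,1]$. The proof rests on a structure theorem: the near-minimum sets of a sum of intersecting posi-modular functions fall into polynomially many classes, on each of which the vector of summand values is nearly constant. As an application, we give a randomized $O(\log n)$-approximation for making a hypergraph $k$-edge-connected by a cheapest subset of given hyperedges, for every $k$ and every rank.

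## 1 Introduction

Throughout, $V$ is a set of $n\ge2$ elements. Two subsets $X,Y$ *intersect* if $X\cap Y$, $X-Y$ and $Y-X$ are all nonempty, and they *cross* if moreover $X\cup Y\ne V$. A function $f:2^V\to\mathbb R$ is *intersecting* (resp., *crossing*) *submodular* if

$$f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y) \tag{1}$$

for all intersecting (resp., crossing) pairs. It is *intersecting posi-modular* if

$$f(X)+f(Y)\ge f(X-Y)+f(Y-X) \tag{2}$$

for all intersecting pairs. From now on, *posi-modular* means intersecting posi-modular. A posi-modular function with values in $[0,1]$ is called a *unit function*.

Monotone nondecreasing functions are posi-modular. So are symmetric crossing submodular functions: for a crossing pair, apply (1) to $X$ and $V-Y$, and for $X\cup Y=V$, (2) is an equality. In particular, the cut function of an edge or a hyperedge is a unit function.

Nagamochi and Ibaraki [18] studied the polyhedron

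$$P_-(f)=\{z\in\mathbb R^V\mid z\le0,\ z(X)\le f(X)\text{ for all }\emptyset\ne X\subsetneq V\},$$

where $z(X)=\sum_{v\in X}z(v)$. If $f$ is the cut function of a network, then $P_-(f-k)$ describes, up to sign, the degree increases that suffice to make the network $k$-edge-connected. They showed that a laminar family of constraints defines $P_-(f)$ when $f$ is intersecting submodular and posi-modular. Fujishige [9] showed that submodularity is not needed for this.

The laminar description settles how $f$ responds when a nonnegative modular function is added. We ask what happens when the added objects are themselves posi-modular. The corresponding augmentation problem is the following, where $f_0,\dots,f_m$ are posi-modular and $c_i\ge0$.

$$\textbf{Problem 1:}\quad\begin{array}{ll}\text{minimize}&\sum_{i=1}^m c_ix_i\\ \text{subject to}& f_0(X)+\sum_{i=1}^m x_if_i(X)\ge k\quad\text{for all }\emptyset\ne X\subsetneq V,\\ &x\in\{0,1\}^m.\end{array}$$

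Rounding a fractional solution of Problem 1 produces a sum of independent random functions. So does sampling a network, or letting its components fail. We need to control the minimum of such a sum.

For graphs this is done by Karger's sampling theorem [14]. If the edges have independent weights in $[0,1]$ and every cut has expectation $\Omega(\varepsilon^{-2}\log n)$, then with high probability all cuts are within a factor $1\pm\varepsilon$ of their expectations. The proof counts near-minimum cuts. A hypergraph of rank $r$ can have $2^{\Omega(r)}$ of them, and the extension by Kogan and Krauthgamer [16] requires expectation $\Omega(\varepsilon^{-2}(r+\log n))$. See [3] for a recent account of such counting bounds, and [15] for the difficulty of using them with general submodular summands. Sparsification theorems [5, 13] avoid the dependence on $r$, but they choose their own sampling probabilities. For a prescribed distribution of general symmetric submodular summands, we know of nothing better than the union bound over $2^n$ sets, which requires expectation $\Omega(\varepsilon^{-2}n)$. Laminarity does not give a smaller union bound directly, because the laminar family depends on the random outcome.

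In this paper we show that posi-modularity alone restores the logarithmic bound. Define the *lower envelope* of $f$ by

$$f^\downarrow(X)=\min\{f(Y)\mid\emptyset\ne Y\subseteq X\}\qquad(X\neq\emptyset).$$

Since $z(X)\le z(Y)$ for $z\le0$ and $Y\subseteq X$, we have $P_-(f)=P_-(f^\downarrow)$. Let $f_0$ be posi-modular, let $f_1,\dots,f_m$ be independent random unit functions, and put $F=f_0+\sum_{i\ge1}f_i$ and $\mu=\sum_{i\ge1}\mathbb Ef_i$. Our main result, Theorem 4, says that with probability at least $1-\delta$,

$$(f_0+(1-\varepsilon)\mu)^\downarrow-\Delta\ \le\ F^\downarrow\ \le\ (f_0+(1+\varepsilon)\mu)^\downarrow+\Delta,\qquad \Delta=O(\varepsilon^{-1}\log(n/\delta)), \tag{3}$$

on all nonempty sets simultaneously. This has the form of the matrix Chernoff bound [20], with the minimum of a set function in place of the smallest eigenvalue. The order of $\Delta$ in $n$ and $\varepsilon$ is optimal. The statement fails if the envelopes are omitted, and it fails for general submodular summands.

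For Problem 1 with integer $k$, integer-valued functions and $0\le f_i\le B$ $(i\ge1)$, we deduce an integrality gap of $O(B\log n)$. If the functions are also crossing submodular, this ratio is achieved in randomized polynomial time. For $k$-edge-connectivity of hypergraphs the ratio is $O(\log n)$, which is the best possible order. The primal-dual algorithm of Zhao, Nagamochi and Ibaraki [21], which also handles local requirements, has ratio $O(r\log k)$.

Section 2 proves the structure theorem for near-minimum sets. Section 3 derives (3) from it, and Section 4 treats the applications. We do not optimize the absolute constants, which are large.

## 2 Structure of Near-Minimum Sets

A nonempty family $\mathcal H$ of nonempty subsets of $V$ is *hereditary* if it contains all nonempty subsets of its members. In this section, $\mathcal H$ is hereditary and $f=f_0+\dots+f_m$, where the $f_i$ are posi-modular with arbitrary real values. For $X\in\mathcal H$, define the *excess* and the *profile* of $X$ by

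$$e(X)=f(X)-\min_{Y\in\mathcal H}f(Y),\qquad \phi(X)=(f_0(X),\dots,f_m(X)).$$

We write $\|\cdot\|$ for the $\ell_1$-norm. For intersecting $X,Y\in\mathcal H$, the vector

$$s(X,Y)=\phi(X)+\phi(Y)-\phi(X-Y)-\phi(Y-X)$$

is nonnegative. Its norm is therefore $e(X)+e(Y)-e(X-Y)-e(Y-X)$, and

$$\|s(X,Y)\|\le e(X)+e(Y),\qquad e(X-Y)\le e(X)+e(Y). \tag{4}$$

The second inequality also holds for disjoint $X,Y$. Hence it holds whenever neither set contains the other.

A family *shatters* a set $Q$ if every subset of $Q$ is the intersection of $Q$ with some member.

**Lemma 1** [19] *A family of subsets of $V$ that shatters no set of $d+1$ elements has at most $\sum_{j=0}^d\binom nj$ members.* □

### 2.1 Posi-modular systems

We first find a configuration that forces two profiles to be close.

**Lemma 2** *Let $Y,A_1,A_2,A_3\in\mathcal H$ have excess at most $t$. Assume that $A_1,A_2,A_3$ are pairwise disjoint, that each intersects $Y$, and that they do not cover $Y$. Then $\|\phi(Y)-\phi(Y\cap A_1)\|\le16t$.*

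**Proof:** Put $B_j=Y\cap A_j$, $Y_j=Y-B_j$, and, for $j=2,3$, $Y_{1j}=Y-B_1-B_j$. For $j=2,3$, the sets $Y_j$ and $A_1$ intersect, with common part $B_1$. By (4), $e(Y_j)\le2t$ for all $j$, and $e(Y_{1j})\le3t$.

Let $D=\phi(Y)-\phi(Y_1)$ and $D_j=\phi(Y_j)-\phi(Y_{1j})$. Then

$$D-D_j=s(Y,A_1)-s(Y_j,A_1),$$

so $\|D-D_j\|\le5t$ for $j=2,3$. Both $(Y_2,Y_3)$ and $(Y_{12},Y_{13})$ are intersecting pairs with differences $B_3$ and $B_2$. Therefore

$$D_2+D_3=s(Y_2,Y_3)-s(Y_{12},Y_{13}),$$

which has norm at most $10t$. These bounds give $\|2D\|\le20t$. Finally,

$$2\phi(Y_1)-2\phi(B_1)=s(Y_1,Y_2)+s(Y_1,Y_3)-s(Y_2,Y_3)$$

has norm at most $12t$. Thus $\|\phi(Y)-\phi(B_1)\|\le10t+6t$. □

**Theorem 1** *Let $f_0,\dots,f_m$ be posi-modular, let $\mathcal H$ be hereditary, and let $\theta\ge0$. There is a family $\mathcal R\subseteq\mathcal H$ of at most $n^8$ sets of excess at most $\theta$ such that every $X\in\mathcal H$ with $e(X)\le\theta$ satisfies*

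$$\sum_{i=0}^m|f_i(X)-f_i(Y)|\le96\,\theta\qquad\text{for some }Y\in\mathcal R.$$

**Proof:** Among the sets of excess at most $\theta$, take a maximal family $\mathcal R$ whose profiles have pairwise distance greater than $96\theta$. By maximality, only the size bound needs proof. Since $\sum_{j\le8}\binom nj\le n^8$, it suffices by Lemma 1 to show that $\mathcal R$ shatters no nine elements.

Suppose that it shatters $\{1,\dots,9\}$. Choose $Y,X,M,N\in\mathcal R$ whose intersections with this set are, in order,

$$\{1,2,3,4\},\quad\{1,5,6,7\},\quad\{2,5,8\},\quad\{3,6,9\}.$$

Put $A_1=X$, $A_2=M-X$ and $A_3=(N-X)-M$. Each subtraction involves two sets neither of which contains the other, so $e(A_j)\le3\theta$ by (4). The $A_j$ are pairwise disjoint. They contain the elements $1,2,3$ of $Y$ and the elements $7,8,9$ outside $Y$, respectively, and none contains $4$. Lemma 2 gives $\|\phi(Y)-\phi(X\cap Y)\|\le48\theta$.

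The configuration is unchanged if we exchange $Y$ with $X$ and $(2,3,4)$ with $(5,6,7)$. Hence also $\|\phi(X)-\phi(X\cap Y)\|\le48\theta$. Then $\|\phi(X)-\phi(Y)\|\le96\theta$, a contradiction. □

### 2.2 Submodular and posi-modular systems

With submodularity, the exact worst-case number of classes can be determined. This refinement is not used later.

**Theorem 2** *Let $f_0,\dots,f_m$ be intersecting submodular and posi-modular, and let $\mathcal H=2^V-\{\emptyset\}$. Then Theorem 1 holds with $\binom{n+1}2$ in place of $n^8$, and with another absolute constant in place of $96$.*

**Proof:** The argument for (4) applies to (1) as well. Thus, for intersecting $X,Y$, the vector of slacks in (1) has norm at most $e(X)+e(Y)$. The same sum bounds $e(X\cap Y)$ and $e(X\cup Y)$ whenever $X\cap Y\neq\emptyset$. Write $\approx$ for equality up to a vector of norm $O(\theta)$.

Let $X,Y,Z$ have excess at most $\theta$, and suppose that

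$$A=(Y\cap Z)-X,\qquad B=(X\cap Z)-Y,\qquad C=(X\cap Y)-Z$$

are nonempty. We show that $\phi(X)\approx\phi(Y)$. The set $B\cup C=(X\cap(Y\cup Z))-(Y\cap Z)$ has excess at most $5\theta$, and so do $A\cup B$ and $A\cup C$. Hence

$$\phi(B)+\phi(C)\approx\phi(A\cup B)+\phi(A\cup C)\approx\phi(A)+\phi(A\cup B\cup C),$$

and likewise after permuting $A,B,C$. The left relations give $\phi(A\cup B)\approx\phi(C)$ and its permutations. Comparing the outer terms gives $\phi(A)\approx\phi(B)\approx\phi(C)$.

Applying (4) to $X$ and $A\cup C$ now yields $\phi(X)\approx\phi(X-C)$ and $e(X-C)=O(\theta)$. The same holds for $X-B$. If $X=B\cup C$, then $\phi(X)\approx\phi(A)$. Otherwise $X-B$ and $X-C$ intersect, so $2\phi(X)\approx\phi(B)+\phi(C)\approx2\phi(A)$. By symmetry $\phi(Y)\approx\phi(A)$ too.

Choose $\mathcal R$ as in Theorem 1, with a sufficiently large constant. Then $\mathcal R\cup\{\emptyset\}$ shatters no three elements, and Lemma 1 gives $|\mathcal R|\le n+\binom n2$. □

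For symmetric submodular functions we may delete one element of $V$, which gives $\binom n2$ classes. The minimum cuts of a cycle attain this number. For $\theta=0$ we recover the known bounds on minimum cut-sets of graphs [7] and hypergraphs [4, 10]; the exact minimizers of a symmetric submodular function were described by Cunningham [6]. Benczúr [2] excluded triples of the above kind among the near-minimum cuts of a graph. In our setting such triples do occur, but their members have nearly equal profiles.

## 3 Sums of Random Systems

Fix a hereditary family $\mathcal H$ and write $\Lambda(f)=\min_{X\in\mathcal H}f(X)$.

The radius $96\theta$ in Theorem 1 exceeds the excess $\theta$. For this reason the theorem controls only changes that alter the weight of each summand by a small fraction. We treat such changes first, and then build an arbitrary random choice out of them.

### 3.1 Small changes of weights

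**Lemma 3** *Let $f_0$ be posi-modular, let $g_1,\dots,g_N$ be unit functions, and put $G_w=f_0+\sum_iw_ig_i$. Let $w\in\mathbb R^N_+$ and $\eta>0$. Let $D$ be a random vector such that $|D_i|\le w_i/400$ for all $i$, and $\mathbb E\exp(-\eta\sum_iD_is_i)\le1$ for all $s\in[0,1]^N$. Then*

$$\mathbb E\exp\big(\eta(\Lambda(G_w)-\Lambda(G_{w+D}))\big)\le n^{10}.$$

**Proof:** Put $\theta_j=2^j/\eta$ for $j\ge0$. Let $\mathcal R_j$ be the family given by Theorem 1 for the summands $f_0,w_1g_1,\dots,w_Ng_N$ and $\theta=\theta_j$. These families do not depend on $D$.

Let $X\in\mathcal H$ minimize $G_{w+D}$, let $e(X)$ be its excess for $G_w$, and take the least $j$ with $e(X)\le\theta_j$. Some $Y\in\mathcal R_j$ has $\sum_iw_i|g_i(X)-g_i(Y)|\le96\theta_j$. Consequently

$$\Lambda(G_{w+D})-\Lambda(G_w)=e(X)+\sum_iD_ig_i(X)\ \ge\ e(X)-\frac{\theta_j}4+\sum_iD_ig_i(Y).$$

Here $e(X)-\theta_j/4$ is at least $-\theta_0/4$ if $j=0$, and at least $\theta_j/4$ if $j\ge1$. Summing over all possible $j$ and $Y$ bounds the expectation by

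$$n^8\Big(\exp(1/4)+\sum_{j\ge1}\exp(-2^j/4)\Big)\le3n^8\le n^{10}.\qquad\square$$

### 3.2 Choosing one of two functions

Next we round pairs of weights $(\frac12,\frac12)$. Rounding by a random walk with small steps is familiar from discrepancy theory [1]. The difficulty here is that small relative steps need infinite time to bring a weight to zero, while each step costs the factor $n^{10}$ of Lemma 3. We let $\eta$ grow geometrically, so that the losses are summable. In exchange, both functions of a pair are occasionally kept.

**Lemma 4** *There is an absolute constant $C_1$ with the following property. For each $a\in(0,1)$ there is a distribution on $\{(1,0),(0,1),(1,1)\}$ that gives $(1,1)$ probability at most $a$, and whose independent samples $(u_i,u_i')$ satisfy*

$$\mathbb E\exp\Big(-\eta\Lambda\big(f_0+\sum_i(u_ig_i+u_i'g_i')\big)\Big)\le\exp\Big(\frac{\eta C_1\ln n}a-\eta\Lambda\big(f_0+\sum_i\frac{g_i+g_i'}2\big)\Big)$$

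*for every posi-modular $f_0$, all unit functions $g_1,g_1',\dots,g_N,g_N'$, and all $0<\eta\le a/80$.*

**Proof:** Put $\kappa=1/800$, $\gamma=1+\kappa^2/40$, and

$$\eta_t=\frac{a\gamma^t}{40},\qquad h(w)=\sqrt{w(1-w)},\qquad U_t(w)=w+a\gamma^th(w).$$

*One weight.* Start with $w_0=1/2$, and let $\sigma_0,\sigma_1,\dots$ be independent uniform signs. If $U_t(w_t)\ge1$, the weight is *frozen* and never changes again. Otherwise, writing $w=w_t$ and $h=h(w)$, set

$$w_{t+1}=w+D,\qquad D=\sigma_td+\eta_td^2,\qquad d=\kappa h^2.$$

In such a step $\eta_th<1/40$, so $|D|\le2d=w(1-w)/400$. In particular the weight stays in $(0,1)$. All expectations in (5)–(7) are conditional on the past. For $s\in[0,1]$,

$$\mathbb E\exp(-\eta_tDs)=\exp(-\eta_t^2d^2s)\cosh(\eta_tds)\le1. \tag{5}$$

We have $|h'|\le1/(2h)$ and $h''=-1/(4h^3)$. Every $\zeta$ between $w$ and $w+D$ satisfies $h(\zeta)^2\le h^2+|D|$, and hence $8h(\zeta)^3\le9h^3$. Taylor's formula, with $\mathbb ED=\eta_td^2$, $\mathbb ED^2\ge d^2$ and $\eta_th^2\le1/80$, gives

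$$\mathbb Eh(w+D)\le h+\frac{\eta_t\kappa^2h^3}2-\frac{\kappa^2h}9\le\Big(1-\frac{\kappa^2}{10}\Big)h. \tag{6}$$

Therefore

$$\mathbb EU_{t+1}(w+D)\le w+a\gamma^th\Big(\frac{\kappa^2}{40}+\gamma\Big(1-\frac{\kappa^2}{10}\Big)\Big)\le U_t(w). \tag{7}$$

So $U_t(w_t)$, stopped at the time of freezing, is a nonnegative supermartingale. The weight is thus frozen with probability at most $U_0(1/2)=(1+a)/2$. If it is never frozen, then $a\gamma^th(w_t)<1-w_t$ for all $t$, which implies $w_t<(a\gamma^t)^{-2}$. Hence $\lim w_t\le u$, where $u$ is the indicator of being frozen at some time.

*A pair of weights.* Run a second weight $w_t'$ by the same rule with the signs $-\sigma_t$, and let $u'$ be its indicator. The maps $\psi_\sigma(x)=x+\sigma\kappa x(1-x)$ are increasing on $[0,1]$ and satisfy $\psi_\sigma(1-x)=1-\psi_{-\sigma}(x)$. If neither weight is frozen and $w_t+w_t'\ge1$, then

$$w_{t+1}\ge\psi_{\sigma_t}(w_t)\ge\psi_{\sigma_t}(1-w_t')=1-\psi_{-\sigma_t}(w_t')\ge1-w_{t+1}'.$$

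If neither were ever frozen, both would tend to zero while their sum remained at least $1$. So $u+u'\ge1$ always, and

$$\Pr[u=u'=1]=\mathbb Eu+\mathbb Eu'-1\le a.$$

The distribution of $(u,u')$ depends only on $a$.

*The total loss.* Run independent pairs, one for each $i$, as the weights of $g_i$ and $g_i'$. Let $\Lambda_t$ be the minimum over $\mathcal H$ of $f_0$ plus the weighted sum at time $t$. By (5), the Cauchy–Schwarz inequality within each pair, and independence between pairs, step $t$ satisfies the hypothesis of Lemma 3 with parameter $\eta_t/2\ge\eta$. Jensen's inequality then gives

$$\mathbb E\big[\exp(\eta(\Lambda_t-\Lambda_{t+1}))\mid\text{past}\big]\le n^{20\eta/\eta_t}.$$

Hence $\mathbb E\exp(\eta(\Lambda_0-\Lambda_T))\le\exp(\eta C_1a^{-1}\ln n)$ for every $T$, where $C_1=800\sum_{t\ge0}\gamma^{-t}$. Let $T\to\infty$ and apply Fatou's lemma. Since the functions $g_i,g_i'$ are nonnegative, raising the limiting weights to $u_i,u_i'$ does not decrease the minimum. □

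### 3.3 The minimum over a hereditary family

**Theorem 3** *There are absolute constants $c,C_0>0$ with the following property. Let $\mathcal H$ be hereditary, let $f_0$ be posi-modular, and let $f_1,\dots,f_m$ be independent random unit functions with $\mu=\sum_{i\ge1}\mathbb Ef_i$. For $0<\varepsilon\le1$ and $0<\eta\le c\varepsilon$,*

$$\mathbb E\exp\Big(-\eta\Lambda\big(f_0+\sum_{i\ge1}f_i\big)\Big)\le\exp\big(\eta K-\eta\Lambda(f_0+(1-\varepsilon)\mu)\big) \tag{8}$$

*holds with $K=C_0\varepsilon^{-1}\ln n$.*

**Proof:** Put $c=1/10240$. For the given $\mathcal H$, let $K(\varepsilon)$ be the least $K\ge0$ such that (8) holds for all $f_0,m,f_1,\dots,f_m$ and all $0<\eta\le c\varepsilon$.

This number is finite. Indeed, for $\eta=c\varepsilon$ and $s\in[0,1]$ we have $\exp(-\eta s)\le1-\eta(1-\varepsilon)s$. Using independence and summing over $X\in\mathcal H$ gives (8) with $K=n/(c\varepsilon)$. Jensen's inequality extends this to smaller $\eta$. We shall bound $K(\varepsilon)$ in terms of a fraction of $K(1/2)$.

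Fix $f_0$, $\varepsilon$ and $\eta\le c\varepsilon$. For a random function $G$, put

$$Z(G)=\mathbb E\exp(-\eta\Lambda(f_0+G)).$$

The expression under the expectation is convex and nonincreasing in $G$.

*The halving step.* Let $g_1,\dots,g_N$ be independent random posi-modular functions with values in $[0,b]$, where $0<b\le1$, and let $\nu_i=\mathbb Eg_i$. Suppose that $80\eta b\le a\le1/32$. Take two fresh independent copies of each $g_i$, and *erase* each copy, that is, replace it by zero, independently with probability $32a$. Call the results $\tilde g_i$ and $\tilde g_i'$. We claim that

$$Z\Big(\sum_ig_i\Big)\le\exp\Big(\eta b\Big(\frac{K(1/2)}8+\frac{C_1\ln n}a\Big)\Big)\,Z\Big(\sum_i\frac{\tilde g_i+\tilde g_i'}2\Big). \tag{9}$$

Draw $(u_i,u_i')$ as in Lemma 4, independently of everything else, and put $r_i=u_i\tilde g_i+u_i'\tilde g_i'$. Condition on the copies and apply Lemma 4, with all functions divided by $b$ and with parameter $\eta b$. This gives

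$$Z\Big(\sum_ir_i\Big)\le\exp\Big(\frac{\eta bC_1\ln n}a\Big)\,Z\Big(\sum_i\frac{\tilde g_i+\tilde g_i'}2\Big). \tag{10}$$

Call $i$ *regular* if exactly one of $u_i,u_i'$ equals $1$ and the copy it selects was not erased. Let $W$ be the set of the other indices. Given that $i$ is regular, $r_i$ has the distribution of $g_i$. We have $\Pr[i\in W]\ge32a$, and for $i\in W$ the function $r_i$ is zero unless $u_i=u_i'=1$. Therefore

$$\mathbb E[r_i\mid i\in W]\le\frac{2a\nu_i}{32a}=\frac{\nu_i}{16}.$$

Put $R=\sum_{i\notin W}g_i+\frac1{16}\sum_{i\in W}\nu_i$, noting that $W$ is independent of the $g_i$. Jensen's inequality, conditional on $W$ and on $(r_i)_{i\notin W}$, shows that

$$Z(R)\le Z\Big(\sum_ir_i\Big). \tag{11}$$

Now condition on $W$ and $(g_i)_{i\notin W}$. Apply the definition of $K(1/2)$ to the fixed function $\frac8b(f_0+\sum_{i\notin W}g_i)$ and the unit functions $g_i/b$, $i\in W$, with parameter $\eta b/8\le c/2$. We obtain

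$$Z\Big(\sum_ig_i\Big)\le Z\Big(\sum_{i\notin W}g_i+\frac18\sum_{i\in W}g_i\Big)\le\exp\Big(\frac{\eta bK(1/2)}8\Big)Z(R). \tag{12}$$

Inequalities (10)–(12) prove (9).

*Iteration.* The right side of (9) involves $2N$ independent posi-modular functions with values in $[0,b/2]$, whose total mean is $(1-32a)\sum_i\nu_i$. Starting from $f_1,\dots,f_m$, apply (9) for $\ell=0,\dots,L-1$ with

$$b_\ell=2^{-\ell},\qquad a_\ell=\frac{\varepsilon\,2^{-\ell/2}}{128}.$$

The choice of $c$ ensures $80\eta b_\ell\le a_\ell$. Moreover,

$$\sum_\ell b_\ell\le2,\qquad\sum_\ell32a_\ell\le\varepsilon,\qquad\sum_\ell\frac{b_\ell}{a_\ell}\le\frac{512}\varepsilon.$$

Let $G_L\ge0$ be the resulting random sum. For each $X$, the value $G_L(X)$ has mean at least $(1-\varepsilon)\mu(X)$ and variance at most $2^{-L}\mu(X)$. The integrand of $Z(G_L)$ is bounded by $\exp(-\eta\Lambda(f_0))$, so Chebyshev's inequality yields

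$$\limsup_{L\to\infty}Z(G_L)\le\exp(-\eta\Lambda(f_0+(1-\varepsilon)\mu)).$$

It follows that

$$K(\varepsilon)\le\frac{K(1/2)}4+\frac{512\,C_1\ln n}\varepsilon.$$

Taking $\varepsilon=1/2$ and using finiteness, we get $K(1/2)/4\le342\,C_1\ln n$. Hence $K(\varepsilon)\le1024\,C_1\varepsilon^{-1}\ln n$ for all $\varepsilon\le1$. □

### 3.4 Polyhedral structure of $P_-(F)$

We now use laminarity to pass from one minimum to the whole polyhedron. A nonempty set $X$ is *extreme* for $f$ if $f(Y)>f(X)$ for all $\emptyset\ne Y\subsetneq X$. If $f$ is posi-modular, then (2) shows that no two extreme sets intersect, so there are fewer than $2n$ of them. Each value $f^\downarrow(X)$ is attained at an extreme subset of $X$.

**Theorem 4** *There is an absolute constant $C$ with the following property. Let $f_0$ be posi-modular, let $f_1,\dots,f_m$ be independent random posi-modular functions with values in $[0,1]$, and let $\varepsilon,\delta\in(0,1)$. Put*

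$$F=f_0+\sum_{i\ge1}f_i,\qquad g_\pm=f_0+(1\pm\varepsilon)\sum_{i\ge1}\mathbb Ef_i,\qquad\Delta=\frac{C\ln(n/\delta)}\varepsilon.$$

*Then, with probability at least $1-\delta$, both of the following hold.*

(i) *$g_-^\downarrow(X)-\Delta\le F^\downarrow(X)\le g_+^\downarrow(X)+\Delta$ for all nonempty $X\subseteq V$.*

(ii) *$P_-(g_--k-\Delta)\subseteq P_-(F-k)\subseteq P_-(g_+-k+\Delta)$ for all $k\in\mathbb R$.*

**Proof:** The function $g_-$ is posi-modular, so $g_-^\downarrow$ takes fewer than $2n$ values. For each such value $\tau$, the family $\mathcal H_\tau=\{X\ne\emptyset\mid g_-^\downarrow(X)\ge\tau\}$ is hereditary. Apply Theorem 3 to it with $\eta=c\varepsilon$. By Markov's inequality,

$$\min_{X\in\mathcal H_\tau}F(X)\ge\tau-\frac{C_0\ln n}\varepsilon-\frac{\ln(4n/\delta)}{c\varepsilon}$$

except with probability $\delta/(4n)$. If $g_-^\downarrow(X)=\tau$, then all nonempty subsets of $X$ belong to $\mathcal H_\tau$. Thus, for $C$ large enough, the lower bound in (i) fails with probability at most $\delta/2$.

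For a fixed set $Y$, the inequality $\exp(\varepsilon s)\le1+\varepsilon(1+\varepsilon)s$ on $[0,1]$ gives $\mathbb E\exp(\varepsilon F(Y))\le\exp(\varepsilon g_+(Y))$. Hence $F(Y)\le g_+(Y)+\varepsilon^{-1}\ln(4n/\delta)$ except with probability $\delta/(4n)$. Applying this to the extreme sets of $g_+$ proves the upper bound in (i), again with failure probability at most $\delta/2$.

Statement (ii) follows from (i), because $P_-(f)=P_-(f^\downarrow)$. □

Let $\lambda(f)=\min\{f(X)\mid\emptyset\ne X\subsetneq V\}$. For a cut function, this is the edge-connectivity. Taking $f_0=0$ in Theorem 4(i) gives the following.

**Corollary 1** *Let $F$ be a sum of $m$ independent random unit functions, and let $\varepsilon,\delta\in(0,1)$.*

(i) *If $\lambda(\mathbb EF)\ge C\varepsilon^{-2}\ln(n/\delta)$, then $|\lambda(F)-\lambda(\mathbb EF)|\le2\varepsilon\lambda(\mathbb EF)$ with probability at least $1-\delta$.*

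(ii) *If the summands have a common mean $f$ and $m\ge C\varepsilon^{-2}\ln(n/\delta)$, then with probability at least $1-\delta$, $|F^\downarrow(X)/m-f^\downarrow(X)|\le2\varepsilon$ for all nonempty $X$.* □

### 3.5 Limits of Theorem 4

**The order of $\Delta$ is optimal.** Let $\varepsilon\le1/16$, let $n$ be large, and put $N=2\lfloor\varepsilon^{-2}\ln n/400\rfloor$. For each $v\in V$, take $N$ copies of the unit function $\mathbf 1[v\in X]$, and keep each independently with probability $1/2$. For integers $0\le t\le N/8$, the binomial variable $F(\{v\})$ is at most $N/2-t$ with probability at least $\frac1{15}\exp(-16t^2/N)$ [17]. For $t=\lceil\varepsilon N\rceil$ this is at least $n^{-1/3}/15$. So, with probability tending to $1$, some $v$ has $F(\{v\})\le g_-(\{v\})-\varepsilon N/2$. Thus $\Delta=\Omega(\varepsilon^{-1}\log n)$ is necessary.

**Submodularity cannot replace posi-modularity.** For each $v$, keep each of the submodular functions $\mathbf 1[v\in X]$ and $\mathbf 1[v\notin X]$ independently with probability $1/2$. Then $\mathbb EF$ is the constant $n/2$. Let $X$ consist of the elements whose first function was dropped. Then $F(X)$ counts the elements for which both functions were kept, so $\lambda(F)\le(1/4+o(1))n$ with high probability.

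**The function $F$ itself is not concentrated.** Let $n$ be even. Take $n$ copies of the hyperedge $V$, and add each pair as an edge with probability $1/(4n)$. With high probability at most $n/4$ edges appear, so some set $X$ of $n/2$ elements meets none of them. This set is a minimum cut with $F(X)=n$, whereas every fixed set of that size has expectation $17n/16$. Hence a statement about all cuts, as in [16], must depend on the rank. The example also shows that a minimizer of $F$ need not be close to optimal for $\mathbb EF$.

## 4 Applications to Augmentation

### 4.1 Problem 1

Let $LP$ denote the optimal value of Problem 1 when $x\in\{0,1\}^m$ is relaxed to $x\in[0,1]^m$.

**Theorem 5** *Suppose that Problem 1 is feasible, $k$ is an integer, and $f_0,\dots,f_m$ are integer-valued posi-modular functions with $0\le f_i\le B$ for $i\ge1$, where $B\ge1$. Then it has a solution of cost $O(B\log n)\cdot LP$. If the functions are also crossing submodular and are given by value oracles, such a solution can be found in expected polynomial time.*

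**Proof:** Let $x$ be optimal for the relaxation. Put $\Delta=2C\ln(4n)$ and $L=B\Delta+1$. Select every index in $J=\{i\mid x_i\ge1/(2L)\}$, and let $f'=f_0+\sum_{i\in J}f_i$. Select each $i\notin J$ independently with probability $2Lx_i$, and let $\xi_i$ indicate this event.

On nonempty proper subsets, $f'+\sum_{i\notin J}x_if_i\ge k$. Apply Theorem 4 to the fixed function $Lf'/B$ and the random functions $\xi_if_i/B$, with $\varepsilon=1/2$ and $\delta=1/4$. With probability at least $3/4$,

$$Lf'(X)+\sum_{i\notin J}\xi_if_i(X)\ge Lk-B\Delta=L(k-1)+1$$

for all $\emptyset\ne X\subsetneq V$. If the integer $r=k-f'(X)$ is positive, this gives

$$\sum_{i\notin J}\xi_if_i(X)\ge L(r-1)+1\ge r.$$

The selection is then feasible. Its expected cost is at most $2L\cdot LP$. Hence, with probability at least $1/2$, it is feasible and costs at most $8L\cdot LP$.

A crossing submodular function is submodular on each lattice $\{X\mid u\in X,\ v\notin X\}$. Its minimum over nonempty proper subsets can therefore be found in polynomial time [11]. This allows us to solve the relaxation by the ellipsoid method [11], and to test each random selection. We repeat until a selection succeeds. □

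**Corollary 2** *Given a hypergraph, an integer $k$, and a list of candidate hyperedges with nonnegative costs, a cheapest sublist that makes the hypergraph $k$-edge-connected, if one exists, can be approximated within $O(\log n)$ in expected polynomial time. The same holds for covering an integer-valued symmetric crossing supermodular function, given by an oracle, by candidate hyperedges.*

**Proof:** Use Theorem 5 with $B=1$. For a requirement function $p$, take $f_0=-p$ and $k=0$. □

Adding one common vertex to all sets of a set cover instance gives an instance of the first problem with $k=1$. Thus it is NP-hard to approximate within $o(\log n)$ [8].

### 4.2 Large requirements

When the requirement is large and repetition is allowed, rounding loses almost nothing. For graphs, the following bound is due to Karger [14].

**Theorem 6** *Let $f_1,\dots,f_m$ be unit functions with costs $c_i\ge0$, let $k\ge\ln n$, and let $x\in\mathbb R_+^m$ satisfy $\lambda(\sum_ix_if_i)\ge k$. Scaling $x$ and rounding its coordinates independently gives $\xi\in\mathbb Z_+^m$ such that $\lambda(\sum_i\xi_if_i)\ge k$ with probability at least $1-1/n$, and*

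$$\mathbb E\sum_ic_i\xi_i\le\Big(1+O\big(\sqrt{(\ln n)/k}\big)\Big)\sum_ic_ix_i.$$

**Proof:** Put $\varepsilon=\frac12\sqrt{(\ln n)/k}$ and $\Delta=2C\varepsilon^{-1}\ln n=8C\varepsilon k$. Let $y=\frac{1+8C\varepsilon}{1-\varepsilon}x$. Take $\lfloor y_i\rfloor$ copies of $f_i$, and one more with probability $y_i-\lfloor y_i\rfloor$. Regard all copies as independent random unit functions. Their total mean $\mu$ satisfies $(1-\varepsilon)\lambda(\mu)\ge k+\Delta$, so Theorem 4 with $\delta=1/n$ gives feasibility. The expected cost is $\sum_ic_iy_i$. □

## 5 Conclusion

We proved that the polyhedron of a sum of independent posi-modular functions with values in $[0,1]$ obeys a Chernoff bound whose dependence on the ground set is logarithmic. The underlying reason is that the near-minimum sets, although possibly exponential in number, have only polynomially many essentially different profiles. As a consequence, sampling and randomized rounding for global connectivity extend from graphs to posi-modular systems with bounded summands.

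The concentration theorem does not use submodularity. Our polynomial-time algorithms do, and minimizing a general posi-modular function requires exponentially many oracle calls [12]. Two questions remain open: whether $n^8$ in Theorem 1 can be replaced by $O(n^2)$, and whether Theorem 4 extends, with the same error, to summands whose distributions are chosen adaptively.
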